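# How Far Can Reweighting Go in Kernel Classification under Covariate Shift?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gogolashvili et al. (2023) bound the excess misclassification risk of importance-weighted kernel ridge regression (IW-KRR) under covariate shift. We determine how far their rate can be improved by a better analysis, by better weights, and by a better algorithm. We assume a source condition, a bound on the effective dimension, Tsybakov's noise condition, and one finite moment of the importance weights. When the noise exponent is below an explicit threshold, their rate is exact for IW-KRR, and a different weighting is polynomially faster. Under a nontrivial source condition, no weighting is minimax optimal, whether it is used with the square, hinge or logistic loss. The minimax rate is attained by using the importance weights to modify the kernel. Above the threshold, clipped IW-KRR is optimal. All upper and lower bounds match up to constants.

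**Keywords:** covariate shift, importance weighting, binary classification, minimax lower bounds, kernel ridge regression

## 1. Introduction

Under covariate shift, training and test inputs have different distributions, while the law of the label given the input is unchanged. The classical remedy multiplies each training loss by the density ratio $w=d\rho_X^{\rm te}/d\rho_X^{\rm tr}$, the *importance weighting (IW) function* (Shimodaira, 2000). Large weights inflate the variance, so $w$ is often flattened or clipped. This paper asks how much such modifications can gain in classification, and whether the best of them is optimal.

### 1.1 Importance Weighting for Kernel Methods

Gogolashvili et al. (2023) analyze KRR with the IW function, with generic weights, and with clipped weights. Their Section 6 converts the regression bound into the classification rate
$$n^{-\frac{2r}{2r+A}\cdot\frac{l+1}{l+2}},\qquad A:=s(1-q)+q.\tag{1}$$
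Here $r$ measures smoothness, $s$ capacity, $q$ the tail of $w$, and $l$ is the noise exponent. They give no lower bound.

Most related kernel results concern regression. Ma et al. (2023) prove that clipped IW-KRR is nearly optimal when $w$ has a second moment and the eigenfunctions are uniformly bounded. Feng et al. (2023) extend this to other convex losses, with the same condition on the eigenfunctions. Fan et al. (2025) treat spectral algorithms, and Liu et al. (2026) estimate unbounded weights. These works do not determine the optimal misclassification rate.

For classification, Audibert and Tsybakov (2007) and Lai et al. (2024) obtain minimax rates without shift. Kpotufe and Martinet (2021) show that unweighted nearest neighbours are optimal for Hölder classes under covariate shift. The closest negative result on reweighting is due to Chen and Feng (2026): weighted support vector machines can be far from optimal when the source labels are *reversed*. Our separations occur under pure covariate shift, in a well-specified model.

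### 1.2 Contributions

We find the exact worst-case rate for three nested families of classifiers, assuming one moment of $w$. Let
$$l_*:=\frac{2(1-s)}{2r-1+s}.$$
For $l<l_*$ we show the following.

- The rate (1) is exact for IW-KRR, however it is regularized (Theorem 1).
- The best weighting is polynomially faster than (1). On a single hard problem, no choice of weights and convex margin loss improves on it (Theorem 2).
- If $r>1/2$, the minimax rate is polynomially faster again (Theorem 3).

For example, when the $\chi^2$-divergence is bounded ($q=1$) and $l=0$, the rates are:

| | IW-KRR | Best weighting | Minimax |
|---|---|---|---|
| $r=1,\ s=1/2$ | $n^{-1/3}$ | $n^{-7/18}$ | $n^{-2/5}$ |
| $r=1/2$, any $s$ | $n^{-1/4}$ | $n^{-1/(2+2s)}$ | $n^{-1/(2+2s)}$ |

The threshold is exact, since clipped IW-KRR is minimax optimal for $l\ge l_*$ (Theorem 4). Gogolashvili et al. (2023) assume bounds on *all* moments of $w$. Under that stronger assumption, (1) is not sharp for any $q>0$, and Corollary 5 gives the exact minimax rate, including its logarithm.

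Section 2 states the setting, and Sections 3 to 5 treat the three families. The proofs are in the appendices.

### 1.3 Basic Notation

Let $K$ be a measurable kernel on $X$ with $K(x,x)\le1$ and separable RKHS $\mathcal H$. Unlabeled norms and inner products are those of $\mathcal H$. Write $K_x=K(\cdot,x)$ and $T_x=K_x\otimes K_x$, and let $\preceq$ denote the positive semidefinite order. We set $w_D=\min\{w,D\}$ and ${\rm sgn}(0)=1$.

## 2. Classification under Covariate Shift

### 2.1 Excess Risk under the Test Distribution

We observe $(x_i,y_i)_{i=1}^n$ drawn independently from $\rho^{\rm tr}=\rho(y|x)\rho_X^{\rm tr}$, with $y_i\in\{-1,1\}$. The test distribution is $\rho^{\rm te}=\rho(y|x)\rho_X^{\rm te}$. With $f_\rho(x)=\mathbb E[y|x]$, the excess misclassification risk of a function $f$ is
$$\mathcal E(f)=\int|f_\rho|\,\mathbf 1\{{\rm sgn}\,f\ne{\rm sgn}\,f_\rho\}\,d\rho_X^{\rm te}.$$
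Let $T=\int T_x\,d\rho_X^{\rm te}$ and $\mathcal N(\lambda)={\rm Tr}\,T(T+\lambda)^{-1}$.

### 2.2 Assumptions

Fix $r\in[1/2,1]$, $s\in(0,1)$, $q\in(0,1]$ and $l\ge0$.

**Assumption 1 (smoothness).** $f_\rho=T^{r-1/2}g_\rho$ for some $g_\rho\in\mathcal H$ with $\|g_\rho\|\le R$.

**Assumption 2 (effective dimension).** $\mathcal N(\lambda)\le E_s^2\lambda^{-s}$ for $\lambda\in(0,1]$.

**Assumption 3 (IW function).** $\big(\int w^{1/q}d\rho_X^{\rm te}\big)^q\le\sigma^2$.

**Assumption 4 (noise).** $\rho_X^{\rm te}(|f_\rho|\le t)\le B_lt^l$ for $t>0$.

These are the conditions behind (1), except that Assumption 3 keeps only the case $m=2$ of the requirement
$$\Big(\int w^{(m-1)/q}d\rho_X^{\rm te}\Big)^q\le\tfrac12\,m!\,W^{m-2}\sigma^2\quad\text{for all integers }m\ge2.\tag{2}$$

Let $\mathcal P$ be the class of problems $(K,\rho^{\rm tr},\rho^{\rm te},w)$ satisfying Assumptions 1–4, where $w$ is a specified version of the density ratio. A learner receives the sample, $K$, $w$ and the parameters of the class.

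For the lower bounds we assume $R,E_s,\sigma^2\ge2$ and $B_l\ge2\cdot10^l$. Rates are expressed through the effective sample size $\nu:=n/\sigma^2$. Theorems 1–4 hold for $\nu\ge\nu_0$. The positive constants $c,C,\nu_0$ depend only on $r,s,l,R,E_s,B_l$, and in particular not on $q$ or $\sigma$.

### 2.3 Exponents and Tuning Parameters

Define
$$\beta=\frac1{2r+A},\qquad\beta_0=\frac1{1+q},\qquad\beta_1=\frac1{2r+s+2rql/(l+2)},$$
$$\theta(b)=\frac{1+s(2r-1)b}{(1+s)(l+2)+ql}.$$
The three rates will have the form $\nu^{-(l+1)\theta}$, with $\theta$ equal to
$$\theta_{\rm IW}=\frac{2r\beta}{l+2},\qquad\theta_{\rm W}=\theta(\beta),\qquad\theta_*=\theta(\min\{\beta_0,\beta_1\}).$$
Direct calculation shows that $(l+2)\theta(b)-2rb$ has the sign of $\beta_1-b$, and that $\beta_1-\beta$ has the sign of $l_*-l$. Also $\beta\le\beta_0$, strictly so if $r>1/2$. Hence
$$\theta_{\rm IW}<\theta_{\rm W}\le\theta_*\quad\text{for }l<l_*,$$
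and the second inequality is strict exactly when $r>1/2$. The three exponents coincide at $l=l_*$.

To each $b\in(0,\beta_1]$ we attach the parameters
$$\lambda=\nu^{-b},\qquad\Delta=\nu^{-\theta(b)},\qquad\mu=\Delta^{l+2}\lambda^{1-2r},\qquad D=\sigma^2\Delta^{-ql}.\tag{3}$$
They satisfy
$$D\mu^{-s}/n=\Delta^{l+2},\qquad\mu\le\Delta^{(l+2)/(2r)}\le\lambda\le1,\tag{4}$$
with $\mu=\lambda$ when $b=\beta_1$.

## 3. Exact Rate with the Importance Weights

For a weighting function $v\ge0$, weighted KRR is
$$f^v_\lambda=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^nv(x_i)(f(x_i)-y_i)^2+\lambda\|f\|^2 .$$
IW-KRR is the case $v=w$.

**Theorem 1.** *Let $l\le l_*$. With $\lambda=\nu^{-\beta}$, every problem in $\mathcal P$ satisfies*
$$\mathbb E\,\mathcal E(f_\lambda^w)\le C\nu^{-(l+1)\theta_{\rm IW}}.$$
*Conversely, some problem in $\mathcal P$ satisfies*
$$\mathbb E\inf_{\lambda>0}\mathcal E(f^w_\lambda)\ge c\,\nu^{-(l+1)\theta_{\rm IW}}.$$

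We make three observations.

- One moment suffices for the rate (1), in expectation. On this class, neither a sharper analysis nor better tuning can improve it.
- The hard problem has $w\le2\sigma^2\nu^{q(1-s)\beta}$. The lower bound therefore survives clipping at $\sigma\sqrt n$, the level used by Ma et al. (2023).
- The suboptimality is specific to classification. The proof gives squared $L^2(\rho_X^{\rm te})$ error $O(\nu^{-2r\beta})$. This is optimal under Assumptions 1–3, since a faster rate and Lemma 6 would contradict Theorem 3 at $l=l_*$.

## 4. Exact Rate with Generic Weights

A *weighted kernel machine* is a predictor of the form
$$\hat f=\arg\min_{f\in\mathcal H}\ \sum_{i=1}^nv_i\,\phi(y_if(x_i))+\|f\|^2.\tag{5}$$
The weights $v_i\in[0,\infty)$ are arbitrary measurable functions of $(x_1,\dots,x_n)$, and they absorb the regularization parameter. The loss $\phi:\mathbb R\to[0,\infty)$ is convex, with $\phi(t)-\phi(-t)$ nonincreasing. This covers the square loss and every nonincreasing convex loss, including the hinge and logistic losses.

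**Theorem 2.** *Let $l\le l_*$, and take the parameters (3) with $b=\beta$. For the weighting function*
$$v=w+(\lambda/\mu)\,w_D,$$
*every problem in $\mathcal P$ satisfies $\mathbb E\,\mathcal E(f^v_\lambda)\le C\nu^{-(l+1)\theta_{\rm W}}$.*

*Conversely, there is a problem in $\mathcal P$ on which any $J\le\exp(c\nu^{s\beta})$ weighted kernel machines $\hat f_1,\dots,\hat f_J$ satisfy*
$$\mathbb E\min_{j\le J}\mathcal E(\hat f_j)\ge c\,\nu^{-(l+1)\theta_{\rm W}}.$$

- The hard problem is chosen before the machines. Their weights and losses may therefore be designed with full knowledge of both distributions, including $f_\rho$.
- The minimum over $j$ covers cross-validation over a very large grid of weights, losses and regularization parameters.
- The optimal weighting is piecewise linear in $w$. Beyond the threshold $D$ it flattens but keeps a positive slope.

The lower bound rests on the following conflict. Inputs with large $w$ shape $T$, so they reveal the directions in which $f_\rho$ can be large. Their labels, however, are too few to estimate $f_\rho$ in those directions. A weight in (5) cannot use such an input without also using its label.

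## 5. Exact Rate with a Generic Classifier

### 5.1 Importance Weights in the Kernel

The conflict disappears if the two roles are separated. We describe the estimator for a sample of size $2n$, which affects only constants. From the inputs $x_1',\dots,x_n'$ of one half, form
$$\hat T=\frac1n\sum_{i=1}^nw(x_i')T_{x_i'},\qquad M=\big(I+(\hat T+\lambda)^{1-2r}\big)^{-1}.$$
On the other half, compute
$$\tilde f=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^nw_D(x_i)(f(x_i)-y_i)^2+\Delta^{l+2}\langle f,M^{-1}f\rangle.\tag{6}$$
This is clipped KRR with the kernel $\tilde K(x,x')=\langle K_x,MK_{x'}\rangle$. Transforming the spectrum of a kernel using inputs alone is an idea from semi-supervised learning (Chapelle et al., 2002).

**Theorem 3.** *Let $l\le l_*$. Then*
$$c\,\nu^{-(l+1)\theta_*}\le\inf_{\hat f}\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\le C\nu^{-(l+1)\theta_*},$$
*where the infimum is over all learners. The upper bound is attained by (6), using the parameters (3) with $b=\min\{\beta_0,\beta_1\}$. If the learner also knows $\rho_X^{\rm te}$, the same two-sided bound holds with $\theta(\beta_1)$ in place of $\theta_*$.*

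Thus every weighted kernel machine is polynomially suboptimal when $l<l_*$ and $r>1/2$. If in addition $\beta_0<\beta_1$, knowing the test input distribution is polynomially better than knowing only the exact IW function.

### 5.2 Large Noise Exponents

The next result shows that reweighting suffices from $l_*$ onward. With $2/0=\infty$, put
$$\bar l=\min\Big\{l,\frac2{2r-1}\Big\},\qquad\theta_+=\frac{2r}{4r+2+(1+2rq)\bar l}.$$
At $l=l_*$, this equals the three previous exponents.

**Theorem 4.** *Let $l\ge l_*$. Then*
$$c\,\nu^{-(l+1)\theta_+}\le\inf_{\hat f}\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\le C\nu^{-(l+1)\theta_+}.$$
*The upper bound is attained by $f_\lambda^v$ with $\lambda=\nu^{-\theta_+(\bar l+2)/(2r)}$ and $v=\min\{w,\sigma^2\lambda^{-q}\}$.*

### 5.3 Weights with All Moments

Let $\theta_0$ be the value at $q=0$ of $\theta_{\rm IW}$ if $l\le l_*$, and of $\theta_+$ otherwise.

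**Corollary 5.** *Replace Assumption 3 by (2), with fixed $q\in(0,1]$, $W\ge1$ and $\sigma^2\ge2$. As $n\to\infty$, the minimax excess risk has exact order*
$$(\log n/n)^{(l+1)\theta_0}\quad\text{if }l>0,\qquad\qquad n^{-\theta_0}\quad\text{if }l=0.$$

Under (2), the parameter $q$ therefore has no effect on the optimal rate. The clipped bounds of Gogolashvili et al. (2023) and Fan et al. (2025) remove $q$ at the price of an arbitrarily small power of $n$. For classification, the exact price is a logarithm when $l>0$ and a constant when $l=0$.

## 6. Conclusion

Importance weights can be optimal for regression and polynomially suboptimal for classification under the same assumptions on smoothness, capacity and shift. When $r>1/2$ and $l<l_*$, better weights recover only part of the loss, and modifying the kernel recovers the rest.

These are worst-case results, and the hard problems depend on $n$. The upper bounds use the known IW function and the parameters of the class. We have not addressed adaptation to these, or the size of the gaps for particular kernels such as the Matérn family.

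## Appendix A. Preliminaries to the Upper Bounds

Since $q\le1$, Assumption 3 gives, for every $D>0$,
$$\rho_X^{\rm te}(w>D)\le\int_{w>D}\frac wD\,d\rho_X^{\rm te}\le(\sigma^2/D)^{1/q}.\tag{7}$$
In particular,
$$\nu\lambda^{1+q}\ge1\quad\Longrightarrow\quad\rho_X^{\rm te}(w>n\lambda)\le\lambda.\tag{8}$$
Let $\lambda\le1$. Splitting the next integral at $w=\sigma^2\lambda^{-q(1-s)}$ and using (7) gives
$$\int w(x)\langle K_x,(T+\lambda)^{-1}K_x\rangle\,d\rho_X^{\rm te}\le\sigma^2\lambda^{-q(1-s)}\big(\mathcal N(\lambda)+\lambda^{-s}\big)\le C\sigma^2\lambda^{-A}.\tag{9}$$
Assumption 1 and the inequality $\lambda t^{2r-1}/(t+\lambda)\le\lambda^{2r-1}$ give
$$\langle f_\rho,(I+T/\lambda)^{-1}f_\rho\rangle\le R^2\lambda^{2r-1}.\tag{10}$$

The first lemma shows that classification only requires accuracy under a clipped version of the test distribution.

**Lemma 6.** *Let $\Delta>0$ and $\sigma^2\Delta^{-ql}\le D\le\infty$. For every measurable $g$,*
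$$\int|f_\rho|\,\mathbf 1\{|g|\ge|f_\rho|\}\,d\rho_X^{\rm te}\le(B_l+1)\Delta^{l+1}+\frac1\Delta\int g^2w_D\,d\rho_X^{\rm tr}.$$
*For $g=f-f_\rho$, the left side is at least $\mathcal E(f)$.*

**Proof.** Where $w\le D$, the integrand is at most $\Delta\mathbf 1\{|f_\rho|\le\Delta\}+g^2/\Delta$. Where $w>D$, it is at most $|g|\le\Delta w/D+g^2D/(w\Delta)$. Integrate, using Assumption 4 and (7). Finally, a sign error implies $|f-f_\rho|\ge|f_\rho|$. ∎

Now let $u\ge0$ be $\rho_X^{\rm tr}$-integrable, and note that $f_\lambda^v=f_1^{u}$ for $u=v/\lambda$. Define
$$S=\int u\,T_x\,d\rho_X^{\rm tr},\qquad z_i=\sqrt{u(x_i)/n}\,K_{x_i},\qquad G_m=\Big(I+\sum_{i\le m}z_i\otimes z_i\Big)^{-1},$$
using further independent inputs if $m>n$. Write $\|g\|_u^2=\int g^2u\,d\rho_X^{\rm tr}=\langle g,Sg\rangle$ and $\varepsilon_i=y_i-f_\rho(x_i)$. The normal equations give
$$f_1^u-f_\rho=-G_nf_\rho+\xi_X,\qquad\xi_\Omega:=\frac1n\sum_{i:\,x_i\in\Omega}u(x_i)\,\varepsilon_i\,G_nK_{x_i}.\tag{11}$$

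The next lemma builds on the Sherman–Morrison and exchangeability argument of Mourtada and Rosasco (2022). Its first inequality lets us treat $r>1/2$ and unbounded weights.

**Lemma 7.** *Suppose $n\ge2$ and $\int_{u>2n}u\,d\rho_X^{\rm tr}\le2$. Then $\mathbb EG_n\preceq6(I+S)^{-1}$. Moreover, for every measurable $\Omega\subset X$,*
$$\mathbb E\|G_nf_\rho\|_u^2\le126\,\langle f_\rho,(I+S)^{-1}f_\rho\rangle,$$
$$\mathbb E\|\xi_\Omega\|_u^2\le\frac{126}n\int_\Omega u^2\,\langle K_x,(I+S)^{-1}K_x\rangle\,d\rho_X^{\rm tr}.$$

**Proof.** Let $\chi_i=\mathbf 1\{u(x_i)\le2n\}$ and $S_0=n\,\mathbb E[\chi_1z_1\otimes z_1]$. Then $S\preceq S_0+2I$, and $\|z_i\|^2\le2$ when $\chi_i=1$. For a fixed operator $Q\succeq I$, the Sherman–Morrison formula gives
$$\mathbb E(Q+z_1\otimes z_1)^{-1}\preceq Q^{-1}-Q^{-1}\frac{S_0}{3n}Q^{-1}\preceq\Big(Q+\frac{S_0}{3n}\Big)^{-1}.$$
The last step follows from $1-t\le(1+t)^{-1}$ after conjugation by $Q^{1/2}$. Apply this to one $z_i$ at a time, conditionally on the others. For $m\ge n/2$ we obtain
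$$\mathbb EG_m\preceq(I+S_0/6)^{-1}\preceq6(I+S)^{-1}.$$

Next, $G_mz_{m+1}=(1+\langle z_{m+1},G_mz_{m+1}\rangle)\,G_{m+1}z_{m+1}$, and the scalar factor is at most $3$ when $\chi_{m+1}=1$. By exchangeability,
$$\mathbb E[G_mS_0G_m]\preceq9n\,\mathbb E[G_{m+1}(z_{m+1}\otimes z_{m+1})G_{m+1}]=\frac{9n}{m+1}\mathbb E[G_{m+1}-G_{m+1}^2]\preceq18\,\mathbb EG_{m+1}.$$
Since $G_m^2\preceq G_m$, it follows that
$$\mathbb E[G_mSG_m]\preceq126(I+S)^{-1}.\tag{12}$$
Taking $m=n$ bounds $G_nf_\rho$.

Given the inputs, the $\varepsilon_i$ are independent and centered, with variance at most one. Hence
$$\mathbb E\|\xi_\Omega\|_u^2\le n^{-1}\,\mathbb E\big[\mathbf 1_\Omega(x_n)\,u(x_n)^2\,\|G_nK_{x_n}\|_u^2\big].$$
The vector $G_nK_{x_n}$ equals $G_{n-1}K_{x_n}$ times a scalar in $(0,1]$. As $G_{n-1}$ is independent of $x_n$, we conclude by (12) with $m=n-1$. ∎

## Appendix B. Proofs of the Upper Bounds

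Write $T_D=\int w_DT_x\,d\rho_X^{\rm tr}$. Since $T_D\preceq T$, we have ${\rm Tr}\,T_D(T_D+\mu)^{-1}\le\mathcal N(\mu)$.

### B.1 Theorem 1

Take $u=w/\lambda$. Lemma 7 applies by (8), because $\beta\le\beta_0$. With (9) and (10), it gives
$$\mathbb E\int(f_\lambda^w-f_\rho)^2d\rho_X^{\rm te}\le C(\lambda^{2r}+\lambda^{-A}/\nu)\le C\lambda^{2r}.$$
Apply Lemma 6 with $D=\infty$ and $\Delta^{l+2}=\lambda^{2r}$. ∎

### B.2 Theorem 2

Take $u=w/\lambda+w_D/\mu$, so that $S=T/\lambda+T_D/\mu$. By (4), $D/\mu=n\mu^s\lambda^{2r-1}\le n$. On $\{u>2n\}$ we therefore have $w>n\lambda$ and $u\le2w/\lambda$, so Lemma 7 applies by (8).

The operator $(I+S)^{-1}$ is bounded above by both $\lambda(T+\lambda)^{-1}$ and $\mu(T_D+\mu)^{-1}$. We use the first bound for the bias. For the noise, we use one bound on each term of
$$u^2\le2w^2/\lambda^2+2Dw_D/\mu^2.$$
By (9), (10) and (4),
$$\mathbb E\|f_\lambda^v-f_\rho\|_u^2\le C\Big(\lambda^{2r-1}+\frac{\lambda^{-1-A}}\nu+\frac{D\mu^{-1-s}}n\Big)\le C\lambda^{2r-1}.$$
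Since $w_D\le\mu u$, we get
$$\mathbb E\int(f_\lambda^v-f_\rho)^2w_D\,d\rho_X^{\rm tr}\le C\mu\lambda^{2r-1}=C\Delta^{l+2}.$$
Lemma 6 completes the proof. ∎

### B.3 Theorem 3

Put $\eta=\Delta^{l+2}$ and $\psi(t)=t/(t+\eta)$, and condition on $\hat T$. The kernel $\tilde K$ is bounded by one. Its squared RKHS norm is $\langle f,M^{-1}f\rangle$, and its covariance operator under $w_D\rho_X^{\rm tr}$ is unitarily equivalent to $M^{1/2}T_DM^{1/2}$.

Apply Lemma 7 to $\tilde K$ and $u=w_D/\eta$, which is at most $n\mu^s\le n$. The operators $M^{1/2}TM^{1/2}$ and $T^{1/2}MT^{1/2}$ have the same nonzero eigenvalues, so
$$\mathbb E\int(\tilde f-f_\rho)^2w_D\,d\rho_X^{\rm tr}\le C\eta\,\mathbb E\langle f_\rho,M^{-1}f_\rho\rangle+\frac{CD}n\,\mathbb E\,{\rm Tr}\,\psi(T^{1/2}MT^{1/2}).\tag{13}$$
Below we use that $\psi$ and $t\mapsto t^{2r-1}$ are operator monotone and operator concave (Bhatia, 1997, Chapter V).

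Since $b\le\beta_0$, Lemma 7 with $u=w/\lambda$ gives $\mathbb E(\hat T+\lambda)^{-1}\preceq6(T+\lambda)^{-1}$. By Jensen's inequality, $\mathbb E(\hat T+\lambda)^{1-2r}\preceq6(T+\lambda)^{1-2r}$. Hence
$$\mathbb E\langle f_\rho,M^{-1}f_\rho\rangle\le7R^2.$$

Also $\mathbb EM\preceq\mathbb E(\hat T+\lambda)^{2r-1}\preceq(T+\lambda)^{2r-1}$. If $t_j$ are the eigenvalues of $T$, Jensen's inequality and subadditivity give
$$\mathbb E\,{\rm Tr}\,\psi(T^{1/2}MT^{1/2})\le\sum_j\psi(t_j^{2r})+\sum_j\psi(t_j\lambda^{2r-1})\le3\mathcal N(\mu).$$
Here the second sum equals $\mathcal N(\mu)$. For the first, $\mu^{2r}\le\eta$ implies $\psi(t^{2r})\le\min\{1,t/\mu\}\le2t/(t+\mu)$.

By (4), the right side of (13) is at most $C\Delta^{l+2}$, and Lemma 6 applies. If $\rho_X^{\rm te}$ is known, replace $\hat T$ by $T$. The condition $b\le\beta_0$ is then unnecessary, and we take $b=\beta_1$. ∎

### B.4 Theorem 4

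Set $\Delta=\nu^{-\theta_+}$, $D=\sigma^2\Delta^{-q\bar l}$, $D'=\sigma^2\lambda^{-q}$ and $u=w_{D'}/\lambda$. The definitions give
$$\lambda^{2r}=\Delta^{\bar l+2},\qquad\frac D{n\lambda}=\Delta^2,\qquad\Delta^{\bar l+2}\le\lambda\le\Delta^{\bar l}.\tag{14}$$
Thus $D\le D'\le D\Delta^{-2q}$ and $u\le n$. By (7), $T\preceq T_{D'}+\lambda$. Hence $I+T/\lambda\preceq2(I+S)$, and (10) gives
$$\langle f_\rho,(I+S)^{-1}f_\rho\rangle\le2R^2\lambda^{2r-1}.\tag{15}$$

Let $\Omega=\{w_{D'}\le D\}$, and write the error (11) as $\xi_\Omega+g$. A sign error requires $2|\xi_\Omega|\ge|f_\rho|$ or $2|g|\ge|f_\rho|$.

We treat $\xi_\Omega$ pointwise, as in Audibert and Tsybakov (2007). Given the inputs, $\xi_\Omega(x)=\sum_ic_i\varepsilon_i$, where
$$\sum_ic_i^2\le\Delta^2\sum_i\langle z_i,G_nK_x\rangle^2=\Delta^2\langle K_x,(G_n-G_n^2)K_x\rangle\le\Delta^2.$$
By Hoeffding's inequality and Assumption 4, its expected contribution to the excess risk is at most
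$$2\int|f_\rho|\,e^{-f_\rho^2/(8\Delta^2)}d\rho_X^{\rm te}\le2B_l\Delta^{l+1}\Big(1+\sum_{j\ge0}2^{(j+1)(l+1)}e^{-4^j/8}\Big)\le C\Delta^{l+1}.$$

*Case $l=\bar l$.* Since $\Omega^c\subset\{w>D\}$, Lemma 7 with (7), (14) and (15) gives
$$\mathbb E\int g^2w_D\,d\rho_X^{\rm tr}\le\lambda\,\mathbb E\|g\|_u^2\le C\Big(\lambda^{2r}+\frac{D\Delta^l}{n\lambda}\Big)\le C\Delta^{l+2}.$$
Apply Lemma 6 to $2g$.

*Case $l>\bar l$.* Now $\lambda=\Delta^{\bar l}$ and $\lambda^{2r-1}=\Delta^2$, so $\Omega=X$ and $g=-G_nf_\rho$. We bound the RKHS norm of $g$, in the manner of Smale and Zhou (2007). Let $g_0=(I+S)^{-1}f_\rho$ and $\zeta_i=\langle z_i,g_0\rangle z_i$. Then
$$G_nf_\rho=g_0-G_n\sum_i(\zeta_i-\mathbb E\zeta_i).$$
By (15), $\|\zeta_i\|\le\|g_0\|\le C\Delta$ and $\sum_i\mathbb E\|\zeta_i\|^2\le\langle g_0,Sg_0\rangle\le C\Delta^2$.

Rosenthal's inequality in Hilbert space (Pinelis, 1994) states that, for $p\ge2$ and independent $\zeta_i$ with $\|\zeta_i\|\le L$,
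$$\Big(\mathbb E\Big\|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big\|^p\Big)^{1/p}\le C_p\Big(L+\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^{1/2}\Big).$$
Therefore $\mathbb E\|g\|^{l+1}\le C\Delta^{l+1}$. Since $|g(x)|\le\|g\|$, the expected contribution of $g$ is at most $B_l\,\mathbb E(2\|g\|)^{l+1}\le C\Delta^{l+1}$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 A Family of Hard Problems

Let $\Delta,\lambda\in(0,1]$, and set $\tau=\Delta^l$, $\mu=\Delta^{l+2}\lambda^{1-2r}$ and $D=\sigma^2\tau^{-q}$. Assume $\mu\le\lambda$. Choose positive integers $N,k$ with
$$N\le\lambda^{-s},\qquad Nk\le\min\{\mu^{-s},\tau/\mu\}.\tag{16}$$
If $l\le l_*$, the minimum equals $\mu^{-s}$, because $\mu^{1-s}\le\Delta^{(1-s)(l+2)/(2r)}\le\tau$.

Let $K$ be the linear kernel on the unit ball of $\mathbb R^{1+Nk}$, with orthonormal basis $e_0$ and $e_{ij}$ for $i\le N$, $j\le k$. For $\omega\in\{-1,1\}^k$, define
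$$h_i=\frac1{\sqrt k}\sum_{j}\omega_je_{ij},\qquad a=\frac12\sqrt{\frac{Nk\mu}\tau},\qquad\gamma=\frac{\lambda^{r-1/2}}{\sqrt N},\qquad f_\rho=e_0-\frac\gamma5\sum_ih_i.$$
The $i$th *cell* consists of the *hub* $h_i$ and the $k$ *leaves* $ae_{ij}$. The problem is specified as follows.

| Point | Test mass | $w$ | $f_\rho$ |
|---|---|---|---|
| leaf $ae_{ij}$ | $\tau/(4Nk)$ | $D$ | $-\omega_j\Delta/10$ |
| hub $h_i$ | $\lambda/4$ | $D_h:=\sigma^2(N\lambda)^{-q}$ | $-\gamma/5$ |
| $e_0$ | the remainder $m_0\ge1/2$ | $1$ | $1$ |

Each training mass is the test mass divided by $w$. The leftover training mass sits at the origin, where $w=0$. In the *hub-free* version, the test mass of the hubs is moved to $e_0$.

**Lemma 8.** *The problem belongs to $\mathcal P$ if $l\le l_*$. The hub-free problem belongs to $\mathcal P$ if $\mu=\lambda$.*

**Proof.** The covariance operator is
$$T=m_0\,e_0\otimes e_0+\frac\lambda4\sum_ih_i\otimes h_i+\frac\mu{16}\sum_{i,j}e_{ij}\otimes e_{ij},$$
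without the middle term in the hub-free version. In both cases, the $h_i$ are eigenvectors with eigenvalue at least $\lambda/16$. Thus $\|T^{1/2-r}f_\rho\|^2\le2+16/25\le R^2$.

For $t\le1$, (16) gives
$$\mathcal N(t)\le1+N(\lambda/t)^s+Nk(\mu/t)^s\le3t^{-s}.$$
Also $\int w^{1/q}d\rho_X^{\rm te}\le\sigma^{2/q}/2+1\le\sigma^{2/q}$.

For Assumption 4, the point $e_0$ contributes at most $t^l$, and the leaves at most $(10t)^l/4$. If $l\le l_*$, then
$$N\lambda\le\lambda^{1-s}\le\lambda^{l(2r-1+s)/2}\le\gamma^l,$$
so the hubs contribute at most $(5t)^l/4$. ∎

For a leaf or hub $x$, let $\kappa=n\rho_X^{\rm tr}(\{x\})f_\rho(x)^2$. Explicitly,
$$\kappa_{\rm leaf}=\frac{n\Delta^{l+2}}{400NkD},\qquad\kappa_{\rm hub}=\frac{n\lambda\gamma^2}{100D_h}=\frac{\nu(N\lambda)^q\lambda^{2r}}{100N}.\tag{17}$$
If $\lambda=\nu^{-\beta}$ and $N=\lfloor\lambda^{-s}\rfloor$, then $\kappa_{\rm hub}\le1/50$.

A random sign with mean $m$ has Kullback–Leibler divergence at most $m^2$ from a fair sign. By Pinsker's inequality, independent signs with means $m_i$ are within total variation distance
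$$\Big(\tfrac12\sum_im_i^2\Big)^{1/2}\tag{18}$$
of independent fair signs.

### C.2 Theorem 1

Take $\lambda=\nu^{-\beta}$ and $\Delta=\nu^{-\theta_{\rm IW}}$, so that $\mu=\lambda$. Let $N=\lfloor\lambda^{-s}\rfloor$, $k=1$ and $\omega_1=1$. Since $N\lambda\le\tau$, we have $D\le D_h$.

The weighted empirical covariance operator is diagonal. For every regularization parameter, the coefficient of IW-KRR on $e_{i1}$ is therefore a positive multiple of
$$Z_i=\sum_{m=1}^nw(x_m)\,y_m\,\langle x_m,e_{i1}\rangle.$$
The summands are i.i.d. and bounded by $D_h$. Their mean is $\langle e_{i1},Tf_\rho\rangle=-\lambda\gamma/16$. Their second moment is at least $D_h\lambda/4$, so their variance is at least $D_h\lambda/5$. By (17),
$$\frac{|\mathbb EZ_i|}{\sqrt{{\rm Var}\,Z_i}}\le\frac{\sqrt{500\,\kappa_{\rm hub}}}{16}<\frac15.$$
The Berry–Esseen error is at most $C(D_h/(n\lambda))^{1/2}\le C\lambda^{(2r-1+s)/2}$, which tends to zero uniformly in $q$. Hence $\mathbb P(Z_i\ge0)\ge1/4$ for $\nu\ge\nu_0$.

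On this event, the $i$th leaf is misclassified for all regularization parameters at once. Summing over the leaves gives the lower bound $\frac14\cdot\frac\tau4\cdot\frac\Delta{10}$. ∎

### C.3 Theorem 2

Take the parameters (3) with $b=\beta$. Let $N=\lfloor\lambda^{-s}\rfloor$, $k=\lfloor\mu^{-s}/N\rfloor$ and $\omega=(1,\dots,1)$. Then $Nk\ge\mu^{-s}/2$, so (4) and (17) give $\kappa_{\rm leaf}\le1/200$.

The objective (5) separates over the cells. The leaves of a cell share their Bayes label, so pooling them would help. The next lemma, a comparative statics argument, shows that weighted kernel machines can only couple them in the wrong direction.

**Lemma 9.** *Fix the inputs and the weights. Changing one label at a leaf from $-1$ to $1$ cannot increase $\hat f$ at any other leaf of the same cell.*

**Proof.** Let $\alpha_j$ be the coefficient of $e_{ij}$. The objective of the cell has the form
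$$F(\alpha)=\sum_{j=1}^kF_j(\alpha_j)+F_0\Big(\sum_j\alpha_j\Big),$$
where $F_0$ is convex and $F_1,\dots,F_k$ are strongly convex. Suppose the label is changed at leaf $1$. This adds $d(\alpha_1)=v_m[\phi(a\alpha_1)-\phi(-a\alpha_1)]$ to $F$, and $d$ is nonincreasing.

Let $\alpha$ and $\alpha'$ be the minimizers before and after the change, and assume they differ. Then $F(\alpha)<F(\alpha')$ and $F(\alpha')+d(\alpha_1')<F(\alpha)+d(\alpha_1)$. Thus $d(\alpha_1')<d(\alpha_1)$, and so $\alpha_1'>\alpha_1$.

By optimality, there are $p\in\partial F_0(\sum_j\alpha_j)$ and $p'\in\partial F_0(\sum_j\alpha'_j)$ such that
$$-p\in\partial F_j(\alpha_j),\qquad-p'\in\partial F_j(\alpha_j')\qquad\text{for all }j\ge2.$$
Suppose $\alpha_j'>\alpha_j$ for some $j\ge2$. Strong convexity gives $p'<p$, and hence $\alpha'_j\ge\alpha_j$ for every $j\ge2$. Therefore $\sum_j\alpha'_j>\sum_j\alpha_j$. Convexity of $F_0$ now gives $p'\ge p$, a contradiction. ∎

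Condition on the inputs $\mathbf x$. Let $n_{ij}$ and $n_i$ count the observations at the leaf $ae_{ij}$ and the hub $h_i$. We bound the probability of the error event $\{\hat f(ae_{ij})\ge0\}$ in three steps.

1. Make the labels at the other leaves of the cell fair. Their true means are negative, so this can be done by raising some labels. By Lemma 9, the error probability does not increase.
2. Make the labels at this leaf and at the hub fair. By (18), the probability changes by at most
$$\delta_{ij}=\big(n_{ij}\Delta^2/200+n_i\gamma^2/50\big)^{1/2}.$$
3. All labels in the cell are now fair. Negating them negates the minimizer on the cell, so the error probability is at least $1/2$.

Thus the true conditional error probability is at least $1/2-\delta_{ij}$, where $\delta_{ij}$ does not depend on the machine. By Jensen's inequality,
$$\mathbb E\delta_{ij}\le\big((\kappa_{\rm leaf}+\kappa_{\rm hub})/2\big)^{1/2}\le1/8.$$
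With probability at least $1/2$, the average of the $\delta_{ij}$ is therefore at most $1/4$.

Fix such an $\mathbf x$ and one machine. The fractions of misclassified leaves in the $N$ cells are independent, and their average has mean at least $1/4$. By Hoeffding's inequality, the average falls below $1/8$ with probability at most $e^{-N/32}$.

For $J\le\exp(\nu^{s\beta}/128)$ and $\nu\ge\nu_0$, we have $Je^{-N/32}\le1/2$. Hence, with overall probability at least $1/4$, all $J$ machines have excess risk at least $\frac18\cdot\frac\tau4\cdot\frac\Delta{10}$. ∎

### C.4 Theorem 3

We use Assouad's argument over $\omega$. Take the parameters (3) with $b=\min\{\beta_0,\beta_1\}$, and let $N=1$ and $k=\lfloor\mu^{-s}\rfloor$. Again $\kappa_{\rm leaf}\le1/200$.

If $b=\beta_1$, use the hub-free problems. Otherwise $b=\beta_0$ and we keep the hub, whose training mass is $\lambda^{1+q}/(4\sigma^2)=1/(4n)$. We set $w=D_h$ at all $2^k$ possible positions of the hub, so that $K$ and $w$ do not depend on $\omega$.

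Let $\omega$ and $\omega'$ differ only in coordinate $j$. The two samples can be coupled to differ only in the position of the hub and in the labels at leaf $j$. The hub is sampled with probability at most $1/4$. By (18) and Jensen's inequality, the total variation distance between the samples is at most
$$1/4+2(\kappa_{\rm leaf}/2)^{1/2}<1/2.$$
The Bayes labels at leaf $j$ are opposite, so the two error probabilities of any learner sum to at least $1/2$. Averaging over $\omega$ and summing over $j$ gives the lower bound $\frac14\cdot\frac\tau4\cdot\frac\Delta{10}$.

The hub-free problems with $b=\beta_1$ all have the same input distributions. They therefore give the lower bound for known $\rho_X^{\rm te}$. ∎

### C.5 Theorem 4

Take $\Delta,\lambda,D$ as in (14).

*Case $l=\bar l$.* Here $\mu=\lambda\le\tau\le\lambda^{1-s}$. Use the hub-free problems with $N=1$ and $k=\lfloor\tau/\lambda\rfloor$. Then (16) holds and $\kappa_{\rm leaf}=\tau/(400k\lambda)\le1/200$. The argument of Appendix C.4 applies unchanged.

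*Case $l>\bar l$.* Here $\tau=\Delta^l\le\lambda$, $\lambda^{r-1/2}=\Delta$ and $D=\sigma^2\lambda^{-q}$. Use the linear kernel on the unit ball of $\mathbb R^2$. Put test mass $\tau/4$ at $e_1/2$ and $\lambda/8$ at each of $(e_1\pm e_0)/2$, with $w=D$ at these three points. Treat $e_0$ and the origin as before, and let $f_\rho=e_0\pm\Delta e_1/5$.

The operator $T$ is diagonal, with entries at least $1/2$ and $\lambda/16$. Assumptions 1–3 follow as in Lemma 8. Assumption 4 holds because $|f_\rho|=\Delta/10$ at $e_1/2$, and $|f_\rho|\ge2/5$ elsewhere on the test support.

At the three points, the two regression functions differ by $\Delta/5$ and lie in $[-3/5,3/5]$. The $\chi^2$-divergence between the label laws is thus at most $\Delta^2/16$. The Kullback–Leibler divergence between the samples is at most
$$\frac{n\lambda}{2D}\cdot\frac{\Delta^2}{16}=\frac1{32}.$$
Under one of the two problems, any learner therefore misclassifies $e_1/2$ with probability at least $1/4$. This gives the lower bound $c\Delta^{l+1}$. ∎

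## Appendix D. Proof of Corollary 5

Constants in this appendix may also depend on $q,W,\sigma$. The exponents in Theorems 1, 3 and 4 are Lipschitz functions of $q\in[0,1]$. Replacing $q=0$ by a value of order $1/\log n$ therefore changes the rates only by constant factors.

**Upper bound.** Since $m!\le m^{m-1}$, condition (2) implies Assumption 3 with
$$q'=q/(m-1),\qquad\sigma'^2=m\max\{W,\sigma^2\}.$$
For $l>0$, take $m=\lceil\log n\rceil+1$ and apply Theorem 1 or 4. For $l=0$, fix $m$ with $1+q'\le2r+s$. Theorem 3 then has exponent $r/(2r+s)=\theta_0$.

**Lower bound.** For $l=0$, use the hub-free problems of Appendix C.4 with $b=\beta_1$ and moment bound $\sigma'^2=2$. They have $w\le2$, so (2) follows from $2^{m-1}\le m!$.

For $l>0$, use Appendix C.4 or C.5 with $q'=1/\log n$ and $\sigma'^2=c_0\log n$. For large $n$ we have $\beta_1\le\beta_0$, so there are no hubs. These problems give the claimed rate, and it remains to check (2).

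Put $t=\Delta^{\bar l}$. For large $n$ we have $1/n\le t\le n^{-c_1}$, with $c_1>0$ independent of $c_0$. Outside a set of test mass at most $t$, we have $w\le1$. On that set, choosing $c_0=qc_1/e$ gives
$$w=\sigma'^2t^{-q'}\le ec_0\log n\le q\log(1/t).$$
Using $t\log^p(1/t)\le(p/e)^p$ with $p=(m-1)/q$, we obtain
$$\Big(\int w^{(m-1)/q}d\rho_X^{\rm te}\Big)^q\le1+\Big(\frac{m-1}e\Big)^{m-1}\le m!.$$
This implies (2), since $W\ge1$ and $\sigma^2\ge2$. ∎
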